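# Overlap Variance Estimator: Bias, Variance and Error Bars from Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate the variance of a predictor over training sets when only one training set is available. When the effective dimension is comparable to the sample size, the bootstrap and the jackknife are inconsistent, and the known corrections rely on a model for the data. We introduce the Overlap Variance Estimator (OVE), an explicit combination of squared distances between fits on overlapping subsamples. For any statistic that is asymptotically normal, jointly over subsamples, the OVE recovers the variance to any relative accuracy $\varepsilon$ from an arbitrarily small proportion $\delta$ of spare data. No asymptotic linearity is needed. For small $\varepsilon$, we show that $\varepsilon^{-\Theta(1/\delta)}$ refits are necessary and sufficient for this task. We then consider Kernel Ridge Regression (KRR) with any bounded kernel and a ridge as small as $1/N$. Under moment bounds, with no Gaussianity or universality assumption, the OVE consistently splits the risk into bias and variance. It also gives asymptotically exact confidence intervals for nondegenerate linear functionals of the mean predictor.

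## 1 Introduction

Given a kernel $K$, inputs $X=(x_1,\dots,x_N)$ and labels $y$, the KRR predictor with ridge $\lambda>0$ is
$$\hat f(x)=K(x,X)\,\big(K(X,X)+N\lambda I_N\big)^{-1}y .$$
Its expected risk is the risk of the mean predictor $\mathbb E\hat f$ plus the variance of $\hat f$ over training sets.

Jacot, Şimşek, Spadaro, Hongler and Gabriel [13] approximated both terms, and the variance along each principal component, for Gaussian observations. They proposed the Kernel Alignment Risk Estimator (KARE) for the risk. For the risk of the mean predictor they proposed
$$\varrho=\frac{y^T(K(X,X)+N\lambda I_N)^{-2}y}{\operatorname{Tr}\,(K(X,X)+N\lambda I_N)^{-2}} .$$

Without Gaussianity, the risk can still be measured on a small validation set. The variance is harder to reach: it compares fits on two *independent* samples of size $N$, and we have only one. The jackknife and the bootstrap get around this when the statistic is nearly linear in the empirical distribution. That property fails in high dimensions, and so do both methods [4, 7]. The estimator $\varrho$ can also be inconsistent for non-Gaussian observations (Section 4.3).

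We show that neither linearity nor a data model is needed.

### 1.1 Contributions

Consider a statistic computed on $m$ points, and suppose that about $(1+\delta)m$ points are available.

1. We introduce the OVE. Its relative bias is exponentially small in its order, for every square-integrable symmetric statistic and every distribution (Theorem 1).

2. We show that **joint asymptotic normality alone makes the variance estimable**, however small $\delta>0$ is (Theorem 2). The statistic, the distribution and the dimension may change arbitrarily with $m$.

3. We determine the cost. Relative accuracy $\varepsilon\le\delta$ is reached with $\varepsilon^{-C/\delta}$ refits, and for small $\varepsilon$ every resampling procedure needs more than $\frac18\varepsilon^{-1/(4\delta)}$ (Theorem 3).

4. For KRR, we estimate the bias and the variance with $O(\log N)$ refits. The rate is polynomial when a fixed proportion of the data is spared. It is $\log\log N/\log N$ for the predictor trained on all the data (Theorem 4).

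5. We prove a studentized central limit theorem for linear functionals of the KRR predictor trained on all the data (Theorem 5). It covers contrasts of ridge regression in proportional dimension, with dependent coordinates and a misspecified, heteroscedastic response.

### 1.2 Related Works

The KARE is generalized cross-validation. Its theory has been extended to features with independent coordinates [18], and to kernels whose eigenfunctions satisfy concentration inequalities [15]. The formulas for the bias and variance in this line of work depend on the features only through their covariance. Our results also apply where such formulas are wrong.

The classical consistency theory of the jackknife rests on asymptotic linearity [21]. Hartigan [9] studied joint normality of a statistic and its subsample values, with the covariances that sample means would have. We allow any covariance. Subsampling [19] requires the limit law to be the same at sample sizes much smaller than $N$, which fails in proportional dimension.

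El Karoui and Purdom [7] showed that the bootstrap and the jackknife fail in that regime, and gave corrections that depend on the design distribution. Clarté et al. [4] quantified the failure for regularized regression with Gaussian covariates.

Efron and Stein [6] identified the bias of the jackknife, and Houdré [12] gave higher-order versions of their inequality. Unbiased variance estimators based on disjoint subsamples [22, 23], also used to measure the variance of neural networks [24], need $N\ge 2m$. Recent work [1, 2] analyzes the fluctuations of the cross-validation score in high dimensions. We know of no earlier consistent estimator for general nonlinear statistics when $m$ is close to $N$.

Several of our tools are borrowed. The overlap formula (1) is Hoeffding's [10], and Theorem 2 uses his two-permutation argument [11]. The polynomial problem behind the weights is that of approximate inclusion–exclusion [14]. The function in our lower bound comes from lossy population recovery [16, 20]. Deducing normality from the concentration of overlaps of discrete gradients is an idea of Chatterjee [3]. Our use of exchangeability for KRR is close to [17].

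### 1.3 Outline

Section 2 sets the notation. Section 3 defines the OVE and treats general statistics. Section 4 treats KRR. The proofs are in the Appendix.

## 2 Setup

Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$. Only $Z_1,\dots,Z_N$ are observed. A *statistic* $F$ is a symmetric, square-integrable function of a sample, with values in a separable Hilbert space. We write $F_S$ for its value on $(Z_i)_{i\in S}$, and
$$V_n=\mathbb E\|F_S-\mathbb EF_S\|^2,\qquad |S|=n .$$
In asymptotic statements, both $P$ and $F$ may depend on $N$.

### 2.1 Overlapping Samples

Split a sample of size $m$ into $B$ blocks of equal size. The Hoeffding decomposition writes $F_S-\mathbb EF_S$ as an orthogonal sum of terms indexed by nonempty sets of blocks. Let $v_k\ge0$ be the total variance of the terms involving $k$ blocks, so that $V_m=\sum_{k=1}^Bv_k$.

Let $S'$ be obtained from $S$ by replacing $s$ blocks with new ones. Only the terms that avoid these blocks contribute to the covariance of $F_S$ and $F_{S'}$. With $(a)_s=a(a-1)\cdots(a-s+1)$, this gives
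$$D_s:=\tfrac12\,\mathbb E\|F_S-F_{S'}\|^2=\sum_{k=1}^Bv_k\Big(1-\frac{(B-k)_s}{(B)_s}\Big).\tag{1}$$
We want $D_B=V_m$, but $r$ spare blocks give access only to $D_1,\dots,D_r$. Jackknife-type methods target $BD_1=\sum_kkv_k$, which is accurate only when the linear term dominates.

### 2.2 Kernel Ridge Regression Predictor

For regression, $Z_i=(x_i,y_i)$, and $z=(x,y)$ denotes an independent test point. We keep the penalty $N\lambda$ fixed across subsamples:
$$f_S(x)=K(x,X_S)\big(K(X_S,X_S)+N\lambda I\big)^{-1}y_S,\qquad e_S(z)=y-f_S(x).$$
For $|S|=n$, the expected risk is $R_n=\mathbb E\,e_S(z)^2$. Viewing $f_S$ as a statistic with values in $L^2(P)$, we have
$$R_n=\mathcal B_n+V_n,$$
where the *bias* $\mathcal B_n$ is the risk of the mean predictor, label noise included.

We assume that the reproducing kernel Hilbert space (RKHS) is separable, and that
$$\sup_x K(x,x)\le\kappa N\lambda$$
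for a constant $\kappa$. This allows $\lambda\asymp1/N$, where the effective dimension can be proportional to $N$.

## 3 Overlap Variance Estimator

Fix integers $M\ge 1$ and $1\le r\le B/2$. Set
$$\delta=r/B,\qquad b=\lfloor N/(B+r+1)\rfloor,\qquad m=Bb .$$
A permutation $\pi$ of $\{1,\dots,N\}$ defines the sliding windows
$$S^\pi_s=\pi(\{sb+1,\dots,sb+m\}),\qquad 0\le s\le r.$$
Its last $b$ points belong to no window. We call them the validation block.

**Definition 1.** Draw independent uniform permutations $\pi_1,\dots,\pi_M$. The *Overlap Variance Estimator* is
$$\hat V=\sum_{s=1}^rw_s\hat D_s,\qquad \hat D_s=\frac1{2M}\sum_{j=1}^M\big\|F_{S_0^{\pi_j}}-F_{S_s^{\pi_j}}\big\|^2,$$
with the weights
$$w_s=(-1)^{r-s}\binom rs\binom{r+s}s\frac B{B-s}\prod_{j=1}^r\frac{B-j}{B+j}.$$

### 3.1 Mean of the estimator

**Theorem 1** (proved in Section A.1). *For every statistic and every $P$,*
$$|\mathbb E\hat V-V_m|\le\varepsilon_{B,r}V_m,\qquad \varepsilon_{B,r}=(2\delta)^{-1/2}e^{-\delta(r+1)/2}.$$
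*Moreover $\sum_s|w_s|\le6^r$.*

### 3.2 Consistency for asymptotically normal statistics

**Definition 2.** A sequence of real statistics with $V_m>0$ is *jointly asymptotically normal* if the following holds. For any four sequences of index sets $S_1,\dots,S_4$ of size $m$, every subsequential limit in law of
$$\big((F_{S_a}-\mathbb EF_{S_a})/\sqrt{V_m}\big)_{a\le4}$$
is a Gaussian vector with standard marginals.

The definition does not restrict the correlations. Asymptotic linearity would force them to be $|S_a\cap S_{a'}|/m+o(1)$.

**Theorem 2** (proved in Section A.2). *Fix $B$, $r$ and $M$. If $F$ is jointly asymptotically normal, then*
$$\limsup_{N\to\infty}\ \mathbb E\Big|\frac{\hat V}{V_m}-1\Big|\le\varepsilon_{B,r}+6^r\sqrt{2/M}.$$

For any $\delta$, the right-hand side becomes arbitrarily small when we take $r$ large and then $M$ large. The asymptotic coverage of $\mathbb EF_S$ by the interval $F_S\pm z_{1-\alpha/2}\,\hat V_+^{1/2}$ is then arbitrarily close to $1-\alpha$.

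To count the refits, let $\varepsilon\le\delta_0\le1/2$. Take $r=\lceil C\delta_0^{-1}\log(1/\varepsilon)\rceil$ with $C$ a large absolute constant, $B=\lceil 2(r+1)/\delta_0\rceil$ and $M=\lceil200\cdot36^r\varepsilon^{-2}\rceil$. Both terms in Theorem 2 are then at most $\varepsilon/10$. Hence, for large $N$,
$$N\le(1+\delta_0)m,\qquad\mathbb P\big(|\hat V/V_m-1|>\varepsilon\big)\le\tfrac14,\qquad(r+1)M\le\varepsilon^{-C'/\delta_0}.\tag{2}$$

### 3.3 Optimality

A *resampling procedure* observes the data, evaluates $F$ on multisets formed from the data, and returns an estimate $\tilde V$. It may be randomized and adaptive. It has no other access to $F$.

**Theorem 3** (proved in Section A.3). *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\delta_0\in(0,1]$ and $\varepsilon\in(0,\varepsilon_0]$, both possibly depending on $m$, and let $m\le N\le(1+\delta_0)m$. Consider any sequence of resampling procedures that make at most $\frac18\varepsilon^{-1/(4\delta_0)}$ evaluations. Then there is a jointly asymptotically normal sequence of statistics for which*
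$$\mathbb P\big(|\tilde V/V_m-1|>\varepsilon\big)\ge\tfrac13\qquad\text{for every }m.$$

The exponent in (2) is therefore optimal up to a constant factor. With polynomially many refits, no procedure can guarantee an accuracy better than $N^{-O(\delta_0)}$ up to a constant factor. In particular, consistency then requires $\delta_0\log N\to\infty$.

## 4 Bias and Variance of KRR from the Training Data

From now on, $C$ depends only on $\kappa$, and $N$ exceeds an absolute constant.

**Assumption A.** We have $(\mathbb E\,e_S(z)^{16})^{1/16}\le\sigma$ whenever $N/4\le|S|\le N$.

Some tail condition is needed even to estimate the risk, since residuals of size $\sqrt N$ that occur with probability $1/N$ may go unobserved. We have not optimized the exponent 16.

### 4.1 Bias–variance decomposition

We apply the OVE to $F_S=f_S$. For each permutation, we replace the $L^2(P)$ norm by the empirical norm on the validation block. Let $\hat R$ be the average validation error of the fits $f_{S_0^{\pi_j}}$, and let $\hat{\mathcal B}=\hat R-\hat V$.

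**Theorem 4** (proved in Section B.4). *Let $r=\lfloor(\log N)/20\rfloor$, $2r\le B\le(\log N)^2$ and $M\ge1$. Under Assumption A,*
$$\mathbb E|\hat V-V_m|+\mathbb E|\hat{\mathcal B}-\mathcal B_m|\le C\sigma^2\delta^{-1/2}N^{-\delta/40}.$$
*For $B=\lfloor r\log N/(60\log\log N)\rfloor$, we also have*
$$\mathbb E|\hat V-V_N|+\mathbb E|\hat{\mathcal B}-\mathcal B_N|\le C\sigma^2\,\frac{\log\log N}{\log N}.$$

A single permutation is enough, so $r+1$ fits suffice.

### 4.2 Error bars along a direction

Let $\mathcal H$ be the RKHS of $K/(N\lambda)$. Fix $v\in\mathcal H$ and consider $F_S=\langle v,f_S\rangle_{\mathcal H}$. Examples are the coefficient of $f_S$ along a principal component and the prediction at a given input. In this subsection, $V_n$ is the variance of this real statistic.

Let $u_S$ be the residual of KRR when the target is $v$:
$$u_S(x)=v(x)-K(x,X_S)\big(K(X_S,X_S)+N\lambda I\big)^{-1}v(X_S).$$
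Up to a factor between $1$ and $1+\kappa$, it is the weight that $F$ would give to a new label observed at $x$.

**Assumption B.** We have $(\mathbb E\,u_S(x)^{16})^{1/16}\le\tau$ whenever $N/4\le|S|\le N$. Moreover $V_N\ge cN\sigma^2\tau^2>0$, with $c$ independent of $N$.

Conditioning on the inputs shows that the lower bound holds if, for some constant $c'>0$, we have $\operatorname{Var}(y\mid x)\ge c'\sigma^2$ and $\mathbb E\,u_S(x)^2\ge c'\tau^2$ for $|S|=N-1$.

**Theorem 5** (proved in Section B.5). *Take $r$ and $B$ as in the second part of Theorem 4, and $M\ge N^{1/4}$. Under Assumptions A and B, as $N\to\infty$,*
$$\mathbb E\Big|\frac{\hat V}{V_N}-1\Big|\to0\qquad\text{and}\qquad\frac{\langle v,\hat f-\mathbb E\hat f\rangle_{\mathcal H}}{\hat V_+^{1/2}}\ \Rightarrow\ \mathcal N(0,1).$$

**Remark.** The resulting interval is for $\langle v,\mathbb E\hat f\rangle_{\mathcal H}$. It measures sampling error and does not correct for shrinkage.

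### 4.3 Examples

**Ridge regression in proportional dimension.** Let $K(x,x')=x^Tx'$ and fix $\lambda>0$. Suppose that, for a constant $A$ and all unit vectors $a$,
$$\|x\|^2\le AN,\quad\mathbb E(a^Tx)^{16}\le A,\quad\mathbb E(a^Tx)^2\ge\tfrac1A,\quad\mathbb Ey^{16}\le A,\quad\operatorname{Var}(y\mid x)\ge\tfrac1A .$$
The coefficient vector satisfies $\|\hat\beta_S\|^2\le\|y_S\|^2/(N\lambda)$, so Assumption A holds with $\sigma$ of order one.

For the contrast $a^T\hat\beta_S$, the function $u_S(x)$ is a fixed multiple of $a^TQx$, where $Q=(I+\sum_{i\in S}x_ix_i^T/(N\lambda))^{-1}$. The sixteenth moment of $a^TQx$ is at most $A$. Its second moment is at least $(a^T\mathbb EQ\,a)^2/A$, which is bounded below because the inverse is operator convex. Theorem 5 therefore applies to every contrast. Mixtures and elliptical designs are allowed, and no linear model is assumed.

**A case where $\varrho$ fails.** Let $x$ be uniform on $\{1,\dots,N\}$, with $y=1$, $K(x,x')=\mathbf 1_{x=x'}$ and $N\lambda=1$. The residual at $x$ is $1/(1+n_x)$, where $n_x$ counts the occurrences of $x$ in the sample. Assumption A thus holds with $\sigma=1$. For $\nu\sim\mathrm{Poisson}(1)$,
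$$\mathcal B_N\to\Big(\mathbb E\frac1{1+\nu}\Big)^2\approx0.400,\qquad\varrho\to\frac{\mathbb E[\nu(1+\nu)^{-2}]}{\mathbb E[(1+\nu)^{-2}]}\approx0.304 .$$
Likewise $V_N\to\operatorname{Var}\frac1{1+\nu}\approx0.085$, while the jackknife tends to $\mathbb E\frac{\mathbf 1_{\nu\ge1}}{\nu(1+\nu)^2}\approx0.104$. The estimators of Theorem 4 are consistent for both quantities.

## 5 Conclusion

The variance of a jointly asymptotically normal statistic can be read off from fits on strongly overlapping subsamples, at a cost of $\varepsilon^{-\Theta(1/\delta)}$ refits. For KRR, this gives the bias–variance decomposition and error bars from one training set, without a model for the data.

The weights protect against the worst statistic, and our constants are too conservative for moderate sample sizes. Theorem 3 rules out a large improvement for general resampling procedures. Whether a method specific to KRR can reach the rate $N^{-1/2}$ under our assumptions remains open.

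## References

[1] A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.

[2] The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

[3] S. Chatterjee. A new method of normal approximation. *Ann. Probab.*, 2008.

[4] L. Clarté, A. Vandenbroucque, G. Dalle, B. Loureiro, F. Krzakala, L. Zdeborová. Analysis of bootstrap and subsampling in high-dimensional regularized regression. *UAI*, 2024.

[5] *NIST Digital Library of Mathematical Functions*, §§18.19–18.20.

[6] B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.

[7] N. El Karoui, E. Purdom. Can we trust the bootstrap in high-dimensions? The case of linear models. *JMLR*, 2018.

[8] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[9] J. Hartigan. Necessary and sufficient conditions for asymptotic joint normality of a statistic and its subsample values. *Ann. Statist.*, 1975.

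[10] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.

[11] W. Hoeffding. The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.*, 1952.

[12] C. Houdré. The iterated jackknife estimate of variance. *Statist. Probab. Lett.*, 1997.

[13] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, F. Gabriel. Kernel Alignment Risk Estimator: risk prediction from training data. *NeurIPS*, 2020.

[14] N. Linial, N. Nisan. Approximate inclusion–exclusion. *Combinatorica*, 1990.

[15] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[16] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[17] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. *C. R. Math.*, 2022.

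[18] P. Patil, Y. Wei, A. Rinaldo, R. Tibshirani. Uniform consistency of cross-validation estimators for high-dimensional ridge regression. *AISTATS*, 2021.

[19] D. Politis, J. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.*, 1994.

[20] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

[21] J. Shao, C. F. J. Wu. A general theory for jackknife variance estimation. *Ann. Statist.*, 1989.

[22] Q. Wang, B. Lindsay. Variance estimation of a general U-statistic with application to cross-validation. *Statist. Sinica*, 2014.

[23] T. Xu, R. Zhu, X. Shao. On variance estimation of random forests with infinite-order U-statistics. *Electron. J. Stat.*, 2024.

[24] Z. Yang, Y. Yu, C. You, J. Steinhardt, Y. Ma. Rethinking bias-variance trade-off for generalization of neural networks. *ICML*, 2020.

# Appendix

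Section A proves the results on general statistics. Section B proves the results on KRR.

## A Proofs for General Statistics

### A.1 The weights: proof of Theorem 1

We use the discrete Chebyshev polynomial, that is, the Hahn polynomial with parameters $(0,0,B-1)$:
$$H(t)=\sum_{s=0}^r(-1)^s\binom rs\binom{r+s}s\frac{(t)_s}{(B-1)_s}.$$
Put $\Pi=\prod_{j=1}^r\frac{B+j}{B-j}$. The classical formula for its norm [5] is
$$\sum_{t=0}^{B-1}H(t)^2=\frac{B\,\Pi}{2r+1}.$$
Comparing residues in the variable $B$ gives
$$\frac{\prod_{j=1}^r(B+j)}{\prod_{j=0}^r(B-j)}=\sum_{s=0}^r\frac{(-1)^{r-s}}{B-s}\binom rs\binom{r+s}s .$$
Since $(B)_s/(B-1)_s=B/(B-s)$, it follows that $H(B)=(-1)^r\Pi$.

Define $w_0$ by the same formula as the other weights. Then
$$q(k):=\frac{H(B-k)}{H(B)}=\sum_{s=0}^rw_s\frac{(B-k)_s}{(B)_s},\qquad\sum_{s=0}^rw_s=q(0)=1 .$$
By (1) and $D_0=0$, we get $\mathbb E\hat V=\sum_kv_k(1-q(k))$. The inequality $\frac{1-t}{1+t}\le e^{-2t}$ gives
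$$\sum_{k=1}^Bq(k)^2=\frac B{(2r+1)\Pi}\le\frac B{2r}\,e^{-r(r+1)/B}=\varepsilon_{B,r}^2 .$$
Hence $|q(k)|\le\varepsilon_{B,r}$ for $1\le k\le B$. The first claim follows because the $v_k$ are nonnegative.

Finally, $B/(B-s)\le\Pi$ for $s\le r$, so $\sum_s|w_s|\le\sum_s\binom rs\binom{r+s}s$. This sum is the value at $3$ of the Legendre polynomial of degree $r$, which is at most $(3+2\sqrt2)^r\le6^r$. ∎

### A.2 Two permutations: proof of Theorem 2

Let $F$ be real and fix $s$. For independent uniform permutations $\pi,\pi'$, set
$$\xi=F_{S_0^\pi}-F_{S_s^\pi},\qquad\xi'=F_{S_0^{\pi'}}-F_{S_s^{\pi'}},\qquad\gamma=\mathbb E[\xi\xi'\mid\pi,\pi']/V_m .$$
Given $(\pi,\pi')$, both $\xi$ and $\xi'$ are centered, and their marginal laws do not depend on $(\pi,\pi')$.

**Lemma 6.** *There is an absolute constant $C$ such that $\mathbb E\gamma^2\le C/(\delta^2N)$.*

*Proof.* Let $c(j)$ be the correlation of $F_S$ and $F_{S'}$ when $|S|=|S'|=m$ and $|S\cap S'|=j$. By (1) with blocks of size one, $c$ is a convex combination of the functions $j\mapsto\binom jk/\binom mk$. It is therefore nonnegative, nondecreasing and convex, with $c(m)=1$. It follows that
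$$0\le c(j+1)-c(j)\le\frac1{m-j}.$$
We have $\gamma=c(j_{00})-c(j_{0s})-c(j_{s0})+c(j_{ss})$, where $j_{aa'}=|S_a^\pi\cap S_{a'}^{\pi'}|$. Each $j_{aa'}$ is hypergeometric, with mean $m^2/N$ and variance at most $N$.

Let $g=m-m^2/N$, which is at least $\delta N/C$. Outside an event of probability at most $16N/g^2$, all four overlaps are at most $m-g/2$. In that range $c$ is $(2/g)$-Lipschitz. Since $|\gamma|\le2$ always, we obtain $\mathbb E\gamma^2\le CN/g^2$. ∎

*Proof of Theorem 2.* Normalize so that $V_m=1$. The centered statistic converges in law to $\mathcal N(0,1)$ and has second moment one. Its square is therefore uniformly integrable, and so is $\xi^2$.

Let $\phi(t)=\min(t^2/2,T)$. Take any deterministic sequence of pairs $(\pi,\pi')$ along which $\gamma\to0$. Every subsequential limit of $(\xi,\xi')$ is Gaussian. By uniform integrability its coordinates are uncorrelated, hence independent. So $\operatorname{Cov}(\phi(\xi),\phi(\xi'))\to0$ along the sequence. By Lemma 6 and bounded convergence, the same holds for random permutations.

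Every limit of $\xi$ is a centered Gaussian variable of variance at most $2$, because $D_s\le1$. Hence $\limsup\operatorname{Var}\phi(\xi)\le2$. The average of $\phi(\xi)$ over $M$ permutations thus has asymptotic variance at most $2/M$.

Uniform integrability lets us send $T\to\infty$, which gives $\limsup\mathbb E|\hat D_s-D_s|\le\sqrt{2/M}$. We sum over $s$ with the weights $|w_s|$ and apply Theorem 1. ∎

### A.3 The lower bound: proof of Theorem 3

We build two random statistics with different variances and almost the same covariances at all observable overlaps.

**Two covariance functions.** Let $\Lambda=\frac12\log(1/\varepsilon)$ and
$$A(t)=(1-t)^2\exp\Big(-\Lambda\frac{1+t}{1-t}\Big)=\sum_{k\ge0}a_kt^k .$$
On the unit disc, $|A'|\le4+2\Lambda$. By Parseval and Cauchy–Schwarz, $\sum_k|a_k|\le C(1+\Lambda)$. We also have $a_0=\sqrt\varepsilon$, $\sum_ka_k=0$, and
$$|A(t)|\le\eta:=\varepsilon^{1/(2\delta_0)}\qquad\text{for }t\in[1-\delta_0,1].$$

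Let $a_k^\pm$ be the positive and negative parts of $a_k$. Define
$$c^\pm(t)=\mathbf 1_{t=1}+\sum_{k\ge0}a_k^\pm t^k,\qquad V^\pm=1+\sum_{k\ge1}a_k^\pm .$$
Then $V^--V^+=\sqrt\varepsilon$ and $V^\pm\le C(1+\Lambda)$. For $\varepsilon\le\varepsilon_0$, the two intervals $I^\pm=[(1-2\varepsilon)V^\pm,(1+2\varepsilon)V^\pm]$ are therefore disjoint.

Let $P$ be uniform on $\{1,\dots,L\}$. Let $F^\pm$ be the centered Gaussian process indexed by the $m$-element subsets of $\{1,\dots,L\}$, with covariance $c^\pm(|U\cap U'|/m)$. It exists because powers of the kernel $|U\cap U'|$ are positive semidefinite. On every other multiset, set $F^\pm=0$.

**The procedure cannot distinguish them.** Condition on the data and on the internal randomness of the procedure. We may assume that it queries a fixed number $J\le\frac18\eta^{-1/2}$ of distinct $m$-element subsets of the data. Any two of them share at least $(1-\delta_0)m$ elements.

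Their covariance matrices thus satisfy $\Gamma_\pm\succeq I$ and $\|\Gamma_+-\Gamma_-\|\le J\eta$. Consequently $\Gamma_\pm\preceq(1+J\eta)\Gamma_\mp$.

The vector $\zeta$ of answers determines the queries. By the chain rule, its density under $F^\pm$ is the $\mathcal N(0,\Gamma_\pm)$ density at $\zeta$, with $\Gamma_\pm$ computed from those queries. The log-likelihood ratio of $F^+$ to $F^-$ is therefore at most
$$\tfrac12J^2\eta+\tfrac12J\eta\;\zeta^T\Gamma_+^{-1}\zeta .$$
Under $F^+$, the quadratic form is the sum of the $J$ squared standardized innovations, so its mean is $J$.

The Kullback–Leibler divergence is thus at most $J^2\eta\le1/64$. By Pinsker's inequality, the total variation distance is at most $1/10$. For one of the two signs, which we now fix,
$$\mathbb P(\tilde V\notin I^\pm)\ge0.45.$$

**Choice of a realization.** On $m$-element sets, $F^\pm$ is a random constant of variance $a_0^\pm$ plus an independent Gaussian process $F^\circ$. This process has variance $V^\pm$, and its values on disjoint parts of $\{1,\dots,L\}$ are independent.

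Fix $m$, four index sets of size $m$, and a continuous function $\phi$ of polynomial growth. Consider
$$\mathbb E\big[\phi(F^\circ_{S_1},\dots,F^\circ_{S_4})\,\big|\,F^\circ\big].$$
As $L\to\infty$, two independent copies of the underlying sample contain no repeated value, with probability tending to one. The variance of this conditional expectation therefore tends to zero. Its mean tends to the expectation of $\phi$ under a centered Gaussian law with marginal variances $V^\pm$.

There are finitely many intersection patterns of four sets of size $m$. So for $L$ large, and for either sign, the realization has all of the following properties with probability at least $0.99$:

- each of these four-dimensional laws is within $1/m$ of its Gaussian limit in bounded-Lipschitz distance;
- the mean of $F^\circ_S$ over the data is at most $1/m$ in absolute value;
- $|V_m/V^\pm-1|\le\min(\varepsilon/2,1/m)$.

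Some realization with these properties has $\mathbb P(\tilde V\notin I^\pm)\ge1/3$. For it, $\tilde V\notin I^\pm$ implies $|\tilde V/V_m-1|>\varepsilon$. Choosing one such realization for each $m$ gives a jointly asymptotically normal sequence. ∎

## B Proofs for Kernel Ridge Regression

### B.1 Objects of interest

Let $\psi(x)=K(x,\cdot)/(N\lambda)\in\mathcal H$, so that $\|\psi(x)\|_{\mathcal H}^2\le\kappa$. Let $\Sigma=\mathbb E\,\psi(x)\otimes\psi(x)$. Define
$$Q_S=\Big(I+\sum_{i\in S}\psi(x_i)\otimes\psi(x_i)\Big)^{-1},\qquad k_S(x,x')=\langle\psi(x),Q_S\psi(x')\rangle,\qquad h_S(x)=k_S(x,x).$$
Then $f_S=Q_S\sum_{i\in S}y_i\psi(x_i)$, $u_S=Q_Sv$ and $|k_S|\le\kappa$.

By rescaling $y$ and $v$, we may assume $\sigma=\tau=1$. The letter $a_S$ stands for either $e_S$ or $u_S$, viewed as a function of $z$; only $e_S$ is needed for Theorem 4. We write $\|\cdot\|_p$ for the norm of $L^p(P)$.

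When a point $z=(x,y)$ is added to $S$, the Sherman–Morrison formula gives
$$a_{S+z}=a_S-\frac{k_S(\cdot,x)\,a_S(z)}{1+h_S(x)},\qquad h_{S+z}=h_S-\frac{k_S(\cdot,x)^2}{1+h_S(x)} .\tag{3}$$

Let $\Theta_S=\Sigma^{1/2}Q_S\Sigma^{1/2}$, and let $\omega_S$ be its operator norm. The integral operator $\mathcal K_S$ with kernel $k_S$ on $L^2(P)$ has the same nonzero spectrum as $\Theta_S$. Moreover $\|k_S(\cdot,x)\|_2^2\le\kappa\omega_S$. Hence
$$\|\mathcal K_Sg\|_2\le\omega_S\|g\|_2,\qquad\|\mathcal K_Sg\|_\infty\le\sqrt{\kappa\omega_S}\,\|g\|_2.$$
Interpolating between $L^2$ and $L^\infty$, we obtain
$$\|\mathcal K_Sg\|_4\le C\omega_S^{3/4}\|g\|_2,\qquad\|k_S(\cdot,x)^2\|_{4/3}\le C\omega_S^{3/4}.\tag{4}$$

**Lemma 7.** *If $|S|\ge N/4$, then $\mathbb E\operatorname{Tr}\Theta_S^2\le C/N$ and $(\mathbb E\,\omega_S^3)^{1/3}\le C(\log N)/N$.*

*Proof.* Adding $z$ changes $\Theta=\Theta_S$ into $\Theta'=\Theta-w\otimes w$, where $w=\Sigma^{1/2}Q_S\psi(x)/\sqrt{1+h_S(x)}$. We have $\mathbb E_z[w\otimes w]\succeq\Theta^2/(1+\kappa)$.

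Let $p\ge1$ be an integer, and let $\varphi$ be a unit eigenvector of $\Theta'$ with eigenvalue $\theta$. Jensen's inequality gives
$$\langle\varphi,\Theta^{p-1}\varphi\rangle\ge\langle\varphi,\Theta\varphi\rangle^{p-1}\ge\theta^{p-1}.$$
Hence $\operatorname{Tr}\Theta'^p\le\operatorname{Tr}(\Theta'\Theta^{p-1})=\operatorname{Tr}\Theta^p-\langle w,\Theta^{p-1}w\rangle$.

Set $t_p(n)=\mathbb E\operatorname{Tr}\Theta_S^p$ for $|S|=n$. We have shown that
$$t_{p+1}(n)\le(1+\kappa)\big(t_p(n)-t_p(n+1)\big).$$
In particular, each $t_p$ is nonincreasing. Summing over $\ell$ consecutive values of $n$ gives $\ell\,t_{p+1}(n+\ell)\le(1+\kappa)t_p(n)$. Starting from $t_1(0)\le\kappa$, we obtain
$$t_{p+1}(n)\le\kappa\Big(\frac{1+\kappa}{\lfloor n/p\rfloor}\Big)^p .$$
The first claim is the case $p=1$. For the second, take $p=\lceil\log N\rceil$ and use $(\mathbb E\omega_S^3)^{1/3}\le t_{p+1}(n)^{1/(p+1)}$. ∎

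### B.2 Concentration of overlaps

We use the Efron–Stein inequality in the following form: if each $\Phi^{(i)}$ does not depend on $Z_i$, then $\operatorname{Var}\Phi\le\sum_i\mathbb E(\Phi-\Phi^{(i)})^2$. Set $\eta_N=N^{-1/4}\log N$.

**Lemma 8.** *Let $\ell\le4$, and let $S_1,\dots,S_\ell$ be index sets with sizes in $[N/4+1,N]$. Let each $a^j$ be $e$ or $u$, and let $\chi:[0,\kappa]^\ell\to[-1,1]$ be 1-Lipschitz in each variable. Then*
$$\Phi=\int\chi(h_{S_1},\dots,h_{S_\ell})\prod_{j\le\ell}a^j_{S_j}\,dP$$
*satisfies $\operatorname{Var}\Phi\le C\eta_N^2$.*

*Proof.* Fix one of the at most $4N$ indices $i$ involved, and write $Z_i=z=(x,y)$. Let $\Phi^{(i)}$ be obtained by deleting $i$ from all the sets. Write $a_j,h_j,k_j,\mathcal K_j,\omega_j$ for the objects attached to $S_j\setminus\{i\}$. They are independent of $z$.

Put $\omega=\max_j\omega_j$ and $W=1+\sum_j|a_j|$. By assumption, $\mathbb E\|W\|_{16}^{16}\le C$.

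Insert (3) into $\Phi$ and expand the product. The terms that are linear in the updates of the $a_j$ are
$$-\sum_{j:\,i\in S_j}\frac{a_j(z)}{1+h_j(x)}\,(\mathcal K_jg_j)(x),\qquad g_j=\chi(h_1,\dots,h_\ell)\prod_{j'\ne j}a_{j'} .$$
By Hölder's inequality and (4), their $L^2$ norm in $z$ is at most $C\omega^{3/4}\|W\|_{16}^4$.

Every other term of $\Phi-\Phi^{(i)}$ contains at least two updates of the $a_j$, or the change in $\chi$. Since $|k_j|\le\kappa$, the integrands of these terms at a point $z'=(x',y')$ are bounded by
$$C\sum_jk_j(x',x)^2\,\big(W(z)^4+W(z')^4\big).$$
By Hölder's inequality and (4), the integral over $z'$ is at most $C\omega^{3/4}\big(W(z)^4+\|W\|_{16}^4\big)$.

Altogether, $\mathbb E_z(\Phi-\Phi^{(i)})^2\le C\omega^{3/2}\|W\|_{16}^8$. By Cauchy–Schwarz and Lemma 7, the expectation of this bound is at most $C((\log N)/N)^{3/2}$. We conclude by summing over $i$. ∎

### B.3 Dependence on the sample size

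The bound on $\omega_S$ loses a logarithm. We cannot afford this loss when comparing the sizes $m$ and $N$, so the next two lemmas use exchangeability instead.

**Lemma 9.** *Let $V_n$ be the variance of $f_S$ in $L^2(P)$. For $N/4\le n<N$,*
$$|V_{n+1}-V_n|+|R_{n+1}-R_n|\le C/N .$$

*Proof.* Take an index set $U$ of size $n+2$, and let $\Omega=(I+K(X_U,X_U)/(N\lambda))^{-1}$, so that $0\preceq\Omega\preceq I$. For $J\subset U$, the Schur complement formula gives
$$(\Omega_{JJ})^{-1}=I+k_{U\setminus J}(X_J,X_J),\qquad e_{U\setminus J}(Z_J)=(\Omega_{JJ})^{-1}(\Omega y)_J .$$
In particular, $\Omega_{ii}\ge1/(1+\kappa)$ and $\hat e_i:=e_{U\setminus\{i\}}(Z_i)=(\Omega y)_i/\Omega_{ii}$.

Let $S=U\setminus\{i,j\}$. The case $J=\{i,j\}$ gives $|e_S(Z_i)|+|e_S(Z_j)|\le C(|\hat e_i|+|\hat e_j|)$ and
$$\Delta:=\hat e_i-e_S(Z_i)=\frac{\Omega_{ij}}{\Omega_{ii}}\,e_S(Z_j).$$
The same identity holds with $i$ and $j$ exchanged.

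Let $\bar e=\mathbb Ee_S$, a deterministic function of $z$. Expanding the square in $V_{n+1}$ gives
$$|V_{n+1}-V_n|\le2\big|\mathbb E[(e_S-\bar e)(Z_i)\,\Delta]\big|+\mathbb E\Delta^2 .$$
Set $\alpha_i=(\hat e_i-\bar e(Z_i))/\Omega_{ii}$. The identities above imply
$$\big|(e_S-\bar e)(Z_i)\,\Delta-\alpha_i\Omega_{ij}\hat e_j\big|+\Delta^2\le C\,\Omega_{ij}^2\big(\hat e_i^2+\hat e_j^2+\bar e(Z_i)^2\big).$$

By exchangeability, we may average these expressions over the $(n+2)(n+1)$ ordered pairs $i\ne j$. We have
$$\Big|\sum_{i\ne j}\alpha_i\Omega_{ij}\hat e_j\Big|\le\|\alpha\|\,\|\hat e\|,\qquad\sum_j\Omega_{ij}^2\le1.$$
Each sum over pairs therefore has expectation at most $Cn$ in absolute value. This proves the bound on $V_{n+1}-V_n$. The bound on $R_{n+1}-R_n$ follows by replacing $\bar e$ with $0$. ∎

**Lemma 10.** *Let $S$ and $T$ be disjoint, with $|S|=m-1$ and $|T|=N-m=o(N)$. For an independent test point $z$, both $h_{S\cup T}(x)-h_S(x)$ and $a_{S\cup T}(z)-a_S(z)$ tend to zero in probability.*

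*Proof.* By (3), adding a point decreases $h$ everywhere. The expected decrease is at most $\mathbb E\operatorname{Tr}\Theta^2\le C/N$, by Lemma 7. This proves the first claim.

Write $z=Z_0$, $S'=S\cup\{0\}$ and $U=S'\cup T$. The normal equations give
$$a_U=a_{S'}-\sum_{j\in T}k_U(\cdot,x_j)\,a_{S'}(Z_j).$$
The matrix $k_U(X_U,X_U)$ is the hat matrix of the fit on $U$, so its norm is at most one. Hence
$$\sum_{i\in S'}(a_U-a_{S'})(Z_i)^2\le\sum_{j\in T}a_{S'}(Z_j)^2 .$$
By exchangeability within $S'$, we get $\mathbb E(a_U-a_{S'})(z)^2\le|T|/m\to0$.

Finally, (3) gives $a_S(z)=(1+h_S(x))\,a_{S'}(z)$ and $a_{S\cup T}(z)=(1+h_{S\cup T}(x))\,a_U(z)$. Since $a_{S'}(z)$ is bounded in $L^2$, the second claim follows. ∎

### B.4 Proof of Theorem 4

For large $N$, we have $m\ge N/2$, $N-m\le C\delta N$ and $b\ge N/(C\log^2N)$.

Fix a permutation. The squared distance
$$\|f_{S_0}-f_{S_s}\|_2^2=\int(e_{S_0}-e_{S_s})^2\,dP$$
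is a linear combination of three integrals covered by Lemma 8. Its standard deviation is thus at most $C\eta_N$. The validation block is independent of the windows, so it adds a centered error of standard deviation at most $C/\sqrt b$.

Hence $\mathbb E|\hat D_s-D_s|\le C\eta_N$. In the same way, $\mathbb E|\hat R-R_m|\le C\eta_N$.

We have $6^r\le N^{0.09}$, $r+1\ge(\log N)/20$ and $V_m\le R_m\le1$. Theorem 1 then gives
$$\mathbb E|\hat V-V_m|\le\delta^{-1/2}N^{-\delta/40}+CN^{0.09}\eta_N\le C\delta^{-1/2}N^{-\delta/40}.$$
Since $\mathcal B_m=R_m-V_m$, this proves the first claim.

By Lemma 9, replacing $m$ with $N$ costs at most $C\delta$. For the stated choice of $B$,
$$60\,\frac{\log\log N}{\log N}\le\delta\le C\,\frac{\log\log N}{\log N},\qquad\text{so}\qquad\delta^{-1/2}N^{-\delta/40}\le\frac1{\log N}.$$
This proves the second claim. ∎

### B.5 Proof of Theorem 5

Adding a point $z$ changes $F_S$ by
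$$G_S(z):=F_{S+z}-F_S=\frac{u_S(x)\,e_S(z)}{1+h_S(x)} .$$
By our assumptions, $\mathbb E\,G_S(z)^8\le1$.

**Martingale decomposition.** Let $S_1,\dots,S_4\subset\{1,\dots,N\}$ have size at least $N/2$, and let $|t_a|\le1$. Set
$$Y=N^{-1/2}\sum_{a\le4}t_a\,(F_{S_a}-\mathbb EF_{S_a}).$$
Write $\mathbb E_i$ for the conditional expectation given $Z_1,\dots,Z_i$, and $Y_i=\mathbb E_iY$. The increments are
$$d_i=Y_i-Y_{i-1}=N^{-1/2}\sum_{a:\,i\in S_a}t_a\,\mathbb E_i\Big[G_{S_a\setminus\{i\}}(Z_i)-\int G_{S_a\setminus\{i\}}\,dP\Big].$$
Thus $\mathbb Ed_i^8\le CN^{-4}$. Burkholder's inequality gives $\mathbb EY_i^8\le C$.

We write the product of two conditional expectations using independent copies of the points of index greater than $i$. This shows that $N\,\mathbb E_{i-1}d_i^2$ is a sum of at most 16 terms of the form
$$t_at_{a'}\,\mathbb E_{i-1}\Big[\int G_SG_T\,dP-\int G_S\,dP\int G_T\,dP\Big].$$
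Here $S=S_a\setminus\{i\}$, and $T$ is $S_{a'}\setminus\{i\}$ with its indices greater than $i$ replaced by new ones.

By Lemma 8, each of the three integrals has standard deviation at most $C\eta_N$. The last two also have bounded fourth moments. Hölder's inequality therefore gives
$$\big(\mathbb E\,|\mathbb E_{i-1}d_i^2-\mathbb Ed_i^2|^{4/3}\big)^{3/4}\le C\eta_N/N .\tag{5}$$

**Normality.** Take the single set $\{1,\dots,N\}$, with coefficient one. Then $\operatorname{Var}Y=V_N/N\ge c$. By (5), $\sum_i\mathbb E_{i-1}d_i^2/\operatorname{Var}Y\to1$ in probability. Moreover $\sum_i\mathbb Ed_i^4\to0$. Under these conditions, the martingale central limit theorem [8, Corollary 3.1] gives
$$\langle v,\hat f-\mathbb E\hat f\rangle_{\mathcal H}/\sqrt{V_N}\ \Rightarrow\ \mathcal N(0,1).$$

**Fourth moments.** Return to a general $Y$. Expanding $(Y_{i-1}+d_i)^4$ and using (5) with Hölder's inequality, we get
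$$\mathbb EY_i^4-\mathbb EY_{i-1}^4=6\,\mathbb EY_{i-1}^2\,\mathbb Ed_i^2+O(\eta_N/N+N^{-3/2}).$$
Summing over $i$ gives $\mathbb EY^4=3(\mathbb EY^2)^2+O(\eta_N)$.

Let $\xi,\xi',\gamma$ be as in Section A.2. Conditionally on $(\pi,\pi')$, apply the last identity to $\xi/\sqrt N$, $\xi'/\sqrt N$ and $(\xi\pm\xi')/\sqrt N$. Since
$$12\,\xi^2\xi'^2=(\xi+\xi')^4+(\xi-\xi')^4-2\xi^4-2\xi'^4,$$
we obtain
$$N^{-2}\operatorname{Cov}(\xi^2,\xi'^2)=2\,(V_m/N)^2\,\mathbb E\gamma^2+O(\eta_N).$$
Here $V_m\le CN$. Lemma 6 and $M\ge N^{1/4}$ then give
$$\operatorname{Var}(\hat D_s/N)\le C\Big(\eta_N+\frac1{\delta^2N}+\frac1M\Big)\le C\eta_N .$$
By Theorem 1,
$$\frac{\mathbb E|\hat V-V_m|}N\le C\varepsilon_{B,r}+CN^{0.09}\eta_N^{1/2}\to0 .$$

**From $m$ to $N$.** Let $S$ and $T$ be as in Lemma 10. The Efron–Stein inequality gives
$$\operatorname{Var}\big(F_{\{1,\dots,N\}}-F_{\{1,\dots,m\}}\big)\le(N-m)+m\,\mathbb E\big(G_{S\cup T}(z)-G_S(z)\big)^2 .$$
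By Lemma 10, the difference $G_{S\cup T}(z)-G_S(z)$ tends to zero in probability. Its eighth moment is bounded, so it also tends to zero in $L^2$.

The right-hand side is therefore $o(N)$, and $\sqrt{V_N}-\sqrt{V_m}=o(\sqrt N)$. Since $cN\le V_N\le CN$, we conclude that $\mathbb E|\hat V/V_N-1|\to0$. Slutsky's lemma gives the studentized limit. ∎
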